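# Simultaneous Training of Energy-Based Models in the Square Root of the Relaxation Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum likelihood training of energy-based models (EBMs) relies on a sampler whose relaxation time $t_{\rm rel}$ can be exponentially large when the energy is non-convex. We study the mean-field dynamics of Domingo-Enrich et al. (2021), in which the energy and the Langevin particles evolve concurrently and particles are occasionally restarted from the data. We prove that, with similar timescales and a restart rate proportional to $1/t$, it reaches the maximum likelihood model in time $\tilde O(\sqrt{t_{\rm rel}})$. The result is global and assumes no convexity in the sample space. It covers all well-specified models with smooth fixed features on a compact manifold. It also covers finite samples, when the parameter is bounded and the features can tell the modes apart. We give matching lower bounds: no schedule beats the square root, only similar timescales attain it, and both standard persistent training and score matching need time of order $t_{\rm rel}$. The main tool is a pointwise bound on the time derivative of the log-density of a diffusion, which does not depend on the spectral gap.

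## 1 Introduction

An energy-based model describes data through a density proportional to $e^{-f}$. The gradient of its log-likelihood contains an expectation under the model, usually computed with Langevin dynamics. When $f$ has several wells, the relaxation time of this sampler grows exponentially with the height of the barriers. Score matching (Hyvärinen, 2005) needs no sampler, but the same barriers can destroy its statistical efficiency (Koehler et al., 2023).

Domingo-Enrich et al. (2021) used Fenchel duality to argue that one need not wait for the sampler. Their algorithm has two knobs. The first is the ratio $\alpha$ between the speeds of the parameters and of the particles. The second is a rate $\lambda$ at which particles are restarted from the data. Taking $\lambda=0$ gives persistent maximum likelihood training, and taking $\lambda=\alpha\to\infty$ gives score matching. Their experiments favored $\alpha\approx1$, and they suggested that simultaneous training avoids metastability. They left convergence open, and noted that the theory of minimax problems favors separated timescales instead.

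This paper determines how much of the cost of metastability these two knobs can remove: half of the exponent. The gain requires $\alpha\approx 1$ and a restart rate strictly between the two regimes above.

## 2 Problem setup and main results

Let $\mathcal X$ be a compact connected Riemannian manifold without boundary, such as a torus or a sphere, with normalized volume $dx$. We identify measures with their densities. Let $V:\mathcal X\to\mathbb R$ be smooth, and let $\varphi$ be a smooth map from $\mathcal X$ to a Hilbert space $\mathcal H$, with $|\varphi|\le1$. Define
$$f_\theta=V+\langle\theta,\varphi\rangle,\qquad \nu_\theta\propto e^{-f_\theta},\qquad \tau_{\mathcal X}\propto e^{-V}.$$
The inverse temperature is absorbed in $V$ and $\theta$. The data measure $\nu_d$ is either a population $\nu_p$ or an empirical measure $\nu_n$. We assume that a maximum likelihood estimator (MLE) $\theta^\star$ exists. Equivalently, $\nu^\star:=\nu_{\theta^\star}$ satisfies
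$$\int\varphi\,d\nu^\star=\int\varphi\,d\nu_d. \tag{1}$$
The excess negative log-likelihood of $\theta$ is then $D_{\rm KL}(\nu^\star\|\nu_\theta)$.

Given a restart distribution $\rho$, we study the dynamics
$$\begin{aligned}\dot\xi_t&=\alpha\int\varphi\,d(\nu_t-\nu_d),\qquad \theta_t=\nabla\Psi(\xi_t),\\ \partial_t\nu_t&=\nabla\cdot(\nu_t\nabla f_{\theta_t})+\Delta\nu_t-\lambda_t(\nu_t-\rho),\end{aligned}\tag{2}$$
started from $\xi=0$ and $\nu=\rho$. The function $\Psi$, defined in Section 3, selects additive or multiplicative weight updates. As in Domingo-Enrich et al. (2021), the *cost* of a run is its duration on the faster of the two timescales, $\int\max\{1,\alpha\}\,dt$.

Our main result, Theorem 1, shows that $\lambda_t=C/t$, together with a bounded number of resets, makes the relative Fisher information between $\nu_t$ and $\nu_{\theta_t}$ decay like $1/t^2$. No mixing constant enters this bound. In the well-specified case, with $\alpha=1$, it follows that
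$$D_{\rm KL}(\nu^\star\|\nu_{\theta_t})+D_{\rm KL}(\nu_t\|\nu^\star)=\tilde O\Big(\frac{t_{\rm rel}}{t^2}+\frac1t\Big).$$
Theorem 3 gives lower bounds on a double well. Up to factors polynomial in the smoothness constants and in $\log t_{\rm rel}$, the worst-case costs of reaching constant accuracy in a well-specified model are as follows.

| Timescale | Restart rate | Cost |
|---|---|---|
| $\alpha=1$ | $C/t$, with resets | at most $\sqrt{t_{\rm rel}}$ |
| any schedule | any schedule | at least $\sqrt{t_{\rm rel}}$ |
| constant $\alpha$ | any schedule | at least $\sqrt{\max\{\alpha,1/\alpha\}\,t_{\rm rel}}$ |
| constant $\alpha$ | $\lambda=0$ (persistent training) | at least $t_{\rm rel}$ for the iterates to settle |
| any schedule | $\lambda\ge\alpha$ (includes score matching) | at least $t_{\rm rel}$ |

**Related work.** The dynamics (2) is a mean-field form of persistent contrastive divergence (Hinton, 2002; Tieleman, 2008). Tieleman and Hinton (2009) observed empirically that learning helps the chains to mix. The guarantees that we know for such schemes are limited by the speed of the sampler. Jiang et al. (2018) and Glaser et al. (2024) take enough sampling steps per update for the chain to contract. Valsecchi Oliva et al. (2025) work in a slow–fast regime. Kaplan et al. (2026) prove convergence of a coupled scheme when the learning rate is below a multiple of the log-Sobolev constant.

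For the related Langevin descent-ascent dynamics, Lu (2023) proves global convergence with separated timescales. Wang and Chizat (2026) prove local convergence on a single timescale, at the rate of the spectral gap. Mourrat and Pillaud-Vivien (2026) show that global convergence on a single timescale can fail.

Square-root accelerations of Langevin dynamics are known under convexity assumptions (Cao et al., 2023; Monmarché, 2026), which exclude high barriers. Koehler et al. (2025) show that initialization at the data helps to sample a multimodal model once its score is learned. Carbone et al. (2023) correct the bias of unmixed particles with importance weights, a mechanism absent from (2).

Our proofs borrow two ideas. The friction $C/t$ and its Lyapunov analysis come from Su et al. (2016), and adaptive resets from O'Donoghue and Candès (2015). Bounding the response to a change of mobility by the entropy production is the idea behind thermodynamic uncertainty relations (Dechant and Sasa, 2020; Chun et al., 2026). We apply it to diffusion bridges to obtain a pointwise estimate in the spirit of Li and Yau (1986).

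## 3 Background

**Notation.** We write $\|g\|_*=\max\{\|g\|_\infty,\|\nabla g\|_\infty,\|\Delta g\|_\infty\}$. The relative Fisher information is $I(\nu\|\nu')=\int|\nabla\log(\nu/\nu')|^2d\nu$. The heat kernel of $\mathcal X$ at time one is $h(x,z)$. The letter $c$ denotes universal constants.

**Parameter dynamics.** We allow two choices of $\Psi$.

- *$\mathcal F_2$-EBMs.* Here $\Psi(\xi)=|\xi|^2/2$, and (2) is gradient ascent in a reproducing kernel Hilbert space. The width may be infinite.
- *$\mathcal F_1$-EBMs with fixed neurons.* Here $\mathcal H=\mathbb R^m$ and $\Psi(\xi)=\sum_j\cosh\xi_j$. Then $\theta_j$ is the difference of the positive weights $e^{\pm\xi_j}/2$, which follow the Fisher–Rao updates of Domingo-Enrich et al. (2021). As in their PDE experiments, there is no transport term and no norm constraint.

In both cases
$$\mathrm{Id}\preceq\nabla^2\Psi(\xi)\preceq(1+|\theta|)\,\mathrm{Id},\qquad |\nabla^3\Psi(\xi)[y,y,y]|\le\langle y,\nabla^2\Psi(\xi)y\rangle^{3/2}.\tag{3}$$
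Since $|\dot\xi|\le2\alpha$ and the equation for $\nu$ is linear given $\theta$, the system (2) has a unique global solution. It is smooth and positive when $\rho$ is smooth and positive and $\lambda$ is smooth.

Let $\nabla\Psi(\xi^\star)=\theta^\star$, and define
$$\Phi(\xi)=\Psi(\xi)-\Psi(\xi^\star)-\langle\theta^\star,\xi-\xi^\star\rangle,\qquad \mathcal U=\{\nabla\Psi(\xi):\Phi(\xi)\le\Phi(0)+1\}.$$
The function $\Phi$ is also the Bregman divergence of the conjugate of $\Psi$ between $\theta^\star$ and $\theta$. With $r=|\theta-\theta^\star|$, (3) therefore gives $r^2/(2+2|\theta^\star|+2r)\le\Phi(\xi)\le r^2/2$. Hence
$$R:=\sup_{\theta\in\mathcal U}|\theta-\theta^\star|\le|\theta^\star|^2+|\theta^\star|+3 .$$

**Relaxation time and smoothness.** We let $t_{\rm rel}$ be the smallest constant such that $\mathrm{Var}_{\nu_\theta}(g)\le t_{\rm rel}\int|\nabla g|^2d\nu_\theta$ for all smooth $g$ and all $\theta\in\mathcal U$.

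**Assumption 1.** The density $\rho$ is smooth and positive, and $M\ge2$ bounds each of
$$|\theta^\star|,\quad\|V\|_*,\quad\sup_{|v|\le1}\|\langle v,\varphi\rangle\|_*,\quad\|\log\rho\|_*,\quad\|\log h\|_\infty .$$

For smooth networks on a sphere or a torus, $M$ is typically polynomial in the dimension and the inverse temperature, whereas $t_{\rm rel}$ can be exponential in them. Given a horizon $T\ge3$, we write $a\lesssim a'$ or $a=\tilde O(a')$ when $a\le(M\log T)^ca'$.

## 4 Algorithm and convergence guarantees

The squared speed of the parameters is
$$k_t=\langle\dot\theta_t,\dot\xi_t\rangle=\langle\dot\xi_t,\nabla^2\Psi(\xi_t)\dot\xi_t\rangle .$$
It can be computed from the current gradient. The algorithm lowers the restart rate over time, and resets its clock whenever the speed reaches $1/t$.

> **Algorithm 1: Dual EBM training with vanishing restarts**
>
> **Input:** timescale $\alpha$, horizon $T$, constant $C$. Initialize $\xi=0$.
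>
> 1. Start an *epoch*: set the clock to $t_0=C^{-3}$, set $\nu=\rho$, and keep $\xi$.
> 2. Run (2) with $\lambda_t=C/t$ until $t=T$ or $t^2k_t=1$.
> 3. If $t<T$, go to step 1.
>
> **Output:** energy $f_{\theta_T}$ and particle distribution $\nu_T$.

Restarts pull the particles towards $\rho$, so the guarantee depends on how well $\rho$ agrees with $\nu^\star$. For a smooth positive probability density $\nu$, set
$$w_{\nu,\theta}=\log\frac{\nu}{\nu^\star}+\Big\langle\theta-\theta^\star,\ \varphi-\int\varphi\,d\nu^\star\Big\rangle=\log\frac{\nu}{\nu_\theta}-D_{\rm KL}(\nu^\star\|\nu_\theta).\tag{4}$$

**Assumption 2.** The constants $D,B\ge0$ satisfy, for all such $\nu$ and all $\theta\in\mathcal U$,
$$\int w_{\nu,\theta}\,d\rho\le D+\sqrt{B\,I(\nu\|\nu_\theta)} .$$

The two corollaries below provide such constants. In the well-specified case both vanish.

**Theorem 1.** *There is a universal constant $c$ with the following property. Suppose that Assumptions 1 and 2 hold, that $T\ge3$ and $C\ge(M\log T)^c$, and that $\alpha\in(0,1]$ satisfies $\alpha(DT+B)\le C^{-4}$. Then Algorithm 1 stops after at most $C^3$ epochs, so its cost is at most $C^3T$. At every clock time $t$ of every epoch, $\theta_t\in\mathcal U$ and*
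$$I(\nu_t\|\nu_{\theta_t})\le\frac{C^3}{\alpha t^2},\qquad D_{\rm KL}(\nu^\star\|\nu_{\theta_t})+D_{\rm KL}(\nu_t\|\nu^\star)\le\frac{C^4}{\alpha}\Big(\frac{t_{\rm rel}}{t^2}+\frac1t\Big).$$

The theorem controls both the learned energy and the generated samples. The proofs for this section are in Appendix B.

**Corollary 1** (Population data). *Let $\nu_d=\rho=\nu_p$, and suppose that Assumption 1 holds.*

*(i) If $\nu_p=\nu^\star$, Algorithm 1 with $\alpha=1$ makes both KL divergences at most $\varepsilon$ at cost $\tilde O(\sqrt{t_{\rm rel}/\varepsilon}+1/\varepsilon)$.*

*(ii) In general, let $D=D_{\rm KL}(\nu_p\|\nu^\star)$. For a suitable $\alpha$, the algorithm reaches error $\tilde O\big((1+t_{\rm rel}/T)(D+1/T)\big)$ at cost $\tilde O(T)$.*

For instance, suppose that at inverse temperature $\beta$ we have $M=\beta^{O(1)}$ and $t_{\rm rel}=e^{\beta H+o(\beta)}$. Then the cost in (i), for fixed $\varepsilon$, is $e^{\beta H/2+o(\beta)}$, whatever the number and arrangement of the wells.

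With a well-specified population, one could also recover $\nu^\star$ by applying an accelerated method to the score matching loss. With finite samples this no longer works, and it matters that Theorem 1 targets the MLE.

Let $P_t$ be the Langevin semigroup of $\tau_{\mathcal X}$. Let $t_{\rm loc}\ge3$ be a Poincaré constant *modulo the features*:
$$\inf_{a\in\mathbb R,\,v\in\mathcal H}\int(g-a-\langle v,\varphi\rangle)^2\,d\tau_{\mathcal X}\le t_{\rm loc}\int|\nabla g|^2d\tau_{\mathcal X}\quad\text{for all smooth }g.\tag{5}$$
When the features approximate the indicators of the wells accurately, $t_{\rm loc}$ measures relaxation inside a well. The trace $N_{\rm mod}=\operatorname{tr}P_{2t_{\rm loc}}$ is an effective number of modes.

**Corollary 2** (Finite samples). *Let $\dim\mathcal H<\infty$. Let $\nu_d=\nu_n$ consist of $n\ge N_{\rm mod}/\delta$ independent samples from any distribution $\nu_p\le\Gamma\tau_{\mathcal X}$, and let $\rho=\nu_nP_{t_{\rm loc}}$. With probability at least $1-\delta$, if the empirical MLE $\theta^\star$ exists, then Assumption 2 holds with*
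$$D=0,\qquad B=e^{c(1+|\theta^\star|^2)}\,\Gamma\,t_{\rm loc}.$$
*Hence, under Assumption 1 and for bounded $\Gamma$ and $|\theta^\star|$, Algorithm 1 maximizes the empirical log-likelihood to accuracy $\varepsilon$ at cost $\tilde O\big(\sqrt{t_{\rm loc}t_{\rm rel}/\varepsilon}+t_{\rm loc}/\varepsilon\big)$.*

Here a restarted particle is a data point after a burn-in of length $t_{\rm loc}$. If $\mathrm{Ric}+\nabla^2V\succeq-M$, the bound on $\rho$ in Assumption 1 holds automatically, with $M^c$ in place of $M$.

**Example.** On the circle $\mathbb R/2\pi\mathbb Z$, let $\tau_{\mathcal X}\propto e^{\beta\cos2x}$. Let $\varphi$ be a smooth step that equals $\operatorname{sign}(\cos x)$ except within distance $\beta^{-1/2}$ of $\pm\pi/2$. Then $t_{\rm rel}=e^{2\beta+o(\beta)}$, $t_{\rm loc}=O(1)$ and $N_{\rm mod}=O(\sqrt\beta)$. Draw $n=\lceil\beta\rceil$ samples from $\nu_\theta$, for a fixed $\theta$. With high probability $\varphi$ is locally constant at every sample, so the empirical score matching loss does not depend on the parameter. Algorithm 1 finds the MLE, which is consistent, at cost $e^{\beta+o(\beta)}$.

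## 5 Links between restarts and Nesterov acceleration

Suppose for a moment that $\rho=\nu_d$. Differentiating the first equation of (2) gives
$$\ddot\xi_t+\lambda_t\dot\xi_t=-\alpha\,\nabla_\theta\!\int\Big(\frac12|\nabla f_\theta|^2-\Delta f_\theta\Big)d\nu_t\ \Big|_{\theta=\theta_t}.$$
Thus simultaneous training is a momentum method for the score matching loss of the *particles*, and the restart rate is its friction. Persistent training has no explicit friction, and score matching is the overdamped limit. The choice $\lambda_t=C/t$ gives the equation of Su et al. (2016).

Their analysis does not apply directly, because here the loss depends on the whole past through $\nu_t$. The next proposition isolates the effect of this dependence. Write $w_t=w_{\nu_t,\theta_t}$ and
$$I_t=\int|\nabla w_t|^2d\nu_t=I(\nu_t\|\nu_{\theta_t}),\qquad G_t=-\int w_t\,d\rho,\qquad q_t=\partial_t\log\nu_t,$$
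$$\ell_t=\alpha\int w_t\,d\nu_t=\alpha D_{\rm KL}(\nu_t\|\nu^\star)+\langle\theta_t-\theta^\star,\dot\xi_t\rangle.\tag{6}$$

**Proposition 1.** *Along (2), for constant $\alpha$ and any smooth positive $\rho$,*
$$\dot\ell+\lambda\ell=k-\alpha I-\alpha\lambda G,\tag{7}$$
$$\frac{\alpha\dot I+\dot k}{2}+\alpha\lambda\dot G=-\lambda k-\alpha\int q^2d\nu+\frac\alpha2\int q\,|\nabla w|^2d\nu+\frac12\nabla^3\Psi(\xi)[\dot\xi,\dot\xi,\dot\xi].\tag{8}$$

The difficult term is $\int q|\nabla w|^2d\nu$. A curvature bound for a non-convex energy would allow $I$ to grow at a constant rate, which a friction of order $1/t$ cannot offset. Moreover, $|\nabla w|^2\nu$ concentrates on the barriers, where $\nu$ has exponentially small mass. We therefore bound $q$ pointwise.

**Theorem 2.** *Let $0<t_0\le1$, $t_0<t_1\le T$, $T\ge3$ and $b\ge2$. Let $(f_t)_{t\in[t_0,t_1]}$ be smooth, and suppose that*
$$\|f_t\|_*\le b,\qquad\|\partial_tf_t\|_*\le\frac b{1+t},\qquad\|\log\rho\|_*\le b,\qquad\|\log h\|_\infty\le b.$$
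*For any $C\ge0$, let $\partial_t\nu_t=\nabla\cdot(\nu_t\nabla f_t)+\Delta\nu_t-\frac Ct(\nu_t-\rho)$ with $\nu_{t_0}=\rho$. Then*
$$\|\log\nu_t\|_\infty+t\,\|\partial_t\log\nu_t\|_\infty\le(b\log T)^c .$$

The bound depends neither on the spectral gap nor on $C$. We can therefore choose $C$ so large that the friction dominates the difficult term. The hypothesis on $\partial_tf_t$ is enforced by the speed limit in Algorithm 1, and we will show that each reset decreases $\Phi$ by a definite amount. Both results of this section are proved in Appendix A.

## 6 Lower bounds

The lower bounds hold for a single feature on a double well. We allow any locally bounded schedules $\alpha_t,\lambda_t\ge0$, even if chosen with knowledge of the target, and finitely many resets $\nu\leftarrow\rho$. In this section $t$ is the total elapsed time. We call the model *inaccurate* at time $t$ if $D_{\rm KL}(\nu^\star\|\nu_{\theta_t})\ge1/20$.

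**Theorem 3.** *For every large $\beta$ there is a model on the circle, with $\mathcal H=\mathbb R$, $\Psi(\xi)=\xi^2/2$, $\nu_d=\rho=\nu^\star\propto e^{\beta\cos2x}$ and $M\le c\beta^2$, and a number $t_*$ with*
$$e^{2\beta}/(c\beta)\le t_*\le t_{\rm rel}\le c\,e^{2\beta},$$
*such that the following hold for (2).*

*(i) The model is inaccurate whenever $t\int_0^t\alpha_s\,ds<t_*/3$. Hence accuracy costs at least $\sqrt{t_*/3}$, and at least $\sqrt{\max\{\alpha,1/\alpha\}\,t_*/3}$ if $\alpha$ is constant.*

*(ii) If $\lambda_s\ge\alpha_s$ for all $s$, the model is inaccurate for all $t<t_*/6$.*

*(iii) If $\alpha>0$ is constant and there are no restarts or resets, the model is inaccurate at some time $t\ge t_*/200$.*

The proof is in Appendix C. Corollary 1(i) applies to this model, so its optimal cost is $e^{\beta}$ up to powers of $\beta$. With $\alpha=e^{a\beta}$ the cost is at least $e^{(1+|a|/2)\beta-o(\beta)}$. On the exponential scale, $\alpha\approx1$ is therefore the only optimal constant timescale. Part (ii) is consistent with the observation of Domingo-Enrich et al. (2021) that large constant restart rates slow down convergence in KL.

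## 7 Discussion and outlook

Simultaneous training does not remove metastability, but it can halve its exponent. The flux of particles across a barrier is of order $1/t_{\rm rel}$. Persistent particles integrate this flux once and the parameters integrate it again, so its effect grows like $t^2/t_{\rm rel}$. Frequent restarts erase the first integration. Without restarts, the parameters overshoot and oscillate.

Our results concern the mean-field dynamics in continuous time, and bound the sequential duration of training. They do not bound the number of particles, which we expect must be large enough to resolve the flux. We therefore claim no reduction in total work. The lower bounds apply to (2), and not to methods that precondition the gradient or reweight the particles. We also assume smooth, fixed neurons. Theorem 2 holds for any parametrization, so an extension to moving neurons would mainly have to address non-convexity in the parameters.

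## Appendix A: Proofs of Section 5

***Proof of Proposition 1.*** We have
$$\partial_t\nu=\nabla\cdot(\nu\nabla w)-\lambda(\nu-\rho),\qquad \partial_tw=q+\Big\langle\dot\theta,\varphi-\int\varphi\,d\nu^\star\Big\rangle .$$
Since $\int q\,d\nu=0$, (1) and (2) give
$$\alpha\int\partial_tw\,d\nu=k,\qquad\alpha\int\partial_tw\,\partial_t\nu\,dx=\alpha\int q^2d\nu+\langle\dot\theta,\ddot\xi\rangle.$$
Also $\int w\,\partial_t\nu\,dx=-I-\lambda(\ell/\alpha+G)$, which proves (7). Next,
$$\frac{\dot I}2-\frac12\int q|\nabla w|^2d\nu=\int\nabla w\cdot\nabla\partial_tw\,d\nu=-\int\partial_tw\,\big(\partial_t\nu+\lambda(\nu-\rho)\big)dx .$$
Multiplied by $\alpha$, the right-hand side equals $-\alpha\int q^2d\nu-\langle\dot\theta,\ddot\xi\rangle-\lambda k-\alpha\lambda\dot G$. Finally, $\dot k=2\langle\dot\theta,\ddot\xi\rangle+\nabla^3\Psi[\dot\xi,\dot\xi,\dot\xi]$, which proves (8). ∎

In the rest of this appendix we work under the hypotheses of Theorem 2. The symbol $\lesssim$ hides a factor $(b\log T)^c$, and integrals over $\mathcal X$ are with respect to $dx$. Set
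$$\psi_r=\partial_rf_r,\qquad L_r=\Delta-\nabla f_r\cdot\nabla,\qquad L_r^\dagger n=\Delta n+\nabla\cdot(n\nabla f_r).$$
Let $p(r,x;t,z)$ be the transition density of the diffusion with generators $L_r$. Let $\mu_{s,t}=\int p(s,x;t,\cdot)\rho(x)\,dx$ be its law at time $t$ when started from $\rho$ at time $s$. For a positive function $n$ and $v=\log n+f_r$, we will often use
$$L_r^\dagger n=\nabla\cdot(n\nabla v),\qquad\nabla\cdot(n\nabla a)=n\,(L_ra+\nabla v\cdot\nabla a).\tag{9}$$

**Lemma 1.** *We have $|\log p(r,x;t,z)|\lesssim1$ for $t-r\ge1$, and $|\log\mu_{s,t}|\lesssim1$ for all $s\le t$.*

*Proof.* If $\partial_rn=L_r^\dagger n$, then $\chi=e^{f/2}n$ solves
$$\partial_r\chi=\Delta\chi+\Big(\frac{\Delta f}2-\frac{|\nabla f|^2}4+\frac\psi2\Big)\chi .$$
By comparison with the heat equation, $|\log p(t-1,\cdot\,;t,\cdot)-\log h|\le cb^2$. By the Chapman–Kolmogorov equation, $p(r,x;t,z)$ for $r\le t-1$ and $\mu_{s,t}(z)$ for $s\le t-1$ are averages of $p(t-1,\cdot\,;t,z)$. For $t-s\le1$, the maximum principle and $|\Delta f|\le b$ give $|\log\mu_{s,t}|\le2b$. ∎

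**Lemma 2.** *Let $F>0$ solve $(\partial_r+L_r)F=0$. Let $n>0$ solve $\partial_rn=L^\dagger_rn-\kappa\psi n$ with $\kappa\in\{0,1\}$, and put $v=\log n+f$. Then*
$$\frac d{dr}\int Fn\log F=\int\big(|\nabla\log F|^2-\kappa\psi\log F\big)Fn,$$
$$\frac d{dr}\int Fn\,v=\int\big(-|\nabla v|^2+(1-\kappa)\psi-\kappa\psi v\big)Fn .$$

*Proof.* For every smooth $a$,
$$\frac d{dr}\int an=\int\big[(\partial_r+L_r-\kappa\psi)a\big]n.\tag{10}$$
The first identity follows from $(\partial_r+L_r)(F\log F)=|\nabla F|^2/F$. For the second, (9) gives $\partial_rv=Lv+|\nabla v|^2+(1-\kappa)\psi$, so
$$(\partial_r+L)(Fv)=F\big(2Lv+|\nabla v|^2+(1-\kappa)\psi\big)+2\nabla F\cdot\nabla v .$$
By (9) again, $\int n\,\nabla F\cdot\nabla v=-\int Fn\,(Lv+|\nabla v|^2)$. ∎

From now on we fix $(t,z)$ and set $F_r=p(r,\cdot\,;t,z)$. It solves $(\partial_r+L_r)F=0$ for $r<t$.

**Lemma 3.** *If $b\le r_0\le t-3$, then $|L_{r_0}F_{r_0}|\lesssim\big(\frac1{t-r_0}+\frac1{r_0}\big)F_{r_0}$.*

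*Proof.* Fix $x_0\in\mathcal X$, and let
$$\omega=\min\{t-r_0-2,\ r_0/b\}\ge1,\qquad J_0=[r_0,r_0+1],\qquad J=[r_0+1,r_0+1+\omega].$$
On $J_0\cup J$ we have $\|\psi_r\|_*\le1/\omega$, and $|\log F_r|\lesssim1$ by Lemma 1. On $J_0$, let $n_r=p(r_0,x_0;r,\cdot)/F_{r_0}(x_0)$. This solves the equation of Lemma 2 with $\kappa=0$, and $\int Fn=1$. Continue $n$ to $J$ using the equation with $\kappa=1$.

On $J$, (10) gives $\int Fn\le e$. The function $e^v=e^fn$ solves $\partial_re^v=L_re^v$ there. Hence $|v|\lesssim1$ on $J$, by Lemma 1 and the maximum principle. Integrating the identities of Lemma 2 yields
$$\int_{J_0\cup J}\int|\nabla\log F|^2Fn\,dr\lesssim1,\qquad\int_J\int|\nabla v|^2Fn\,dr\lesssim1 .$$
By the Cauchy–Schwarz inequality,
$$Q_0:=\int_{J_0}\int|\nabla F|\,n\,dr\lesssim1,\qquad Q:=\int_J\int|\nabla F||\nabla v|\,n\,dr\lesssim1 .$$

Let $g(r)=\int n_rL_rF_r$, so that $g(r_0)=(L_{r_0}F_{r_0}/F_{r_0})(x_0)$. We have $(\partial_r+L)(LF)=-\nabla\psi\cdot\nabla F$. On $J_0$, (10) therefore gives $\int_{J_0}|g'|\le Q_0/\omega$. On $J$, (9) and (10) give
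$$g=-\int n\,\nabla v\cdot\nabla F,\qquad g'=-\int n\,\nabla\psi\cdot\nabla F-\int n\,\psi LF=\int n\,\psi\,\nabla v\cdot\nabla F .$$
The cancellation in the last step is the reason for taking $\kappa=1$. It follows that $\min_J|g|\le Q/\omega$ and $\int_J|g'|\le Q/\omega$. Hence $|g(r_0)|\le(Q_0+2Q)/\omega$. ∎

Now fix $s<t$, and put $n_r=\mu_{s,r}/\mu_{s,t}(z)$ and $v=\log n+f$. Then $\int F_rn_r=1$ and $|v|\lesssim1$. Since $\int_s^t\|\psi_r\|_\infty dr\le b\log(1+T)$, Lemma 2 with $\kappa=0$ gives
$$\int_s^t\int|\nabla v|^2Fn\,dr\lesssim1,\qquad\int_{[s,t-1]}\int|\nabla F||\nabla v|\,n\,dr\lesssim1.\tag{11}$$
The second bound uses both identities and the Cauchy–Schwarz inequality. Here and below, an interval with reversed endpoints is empty.

**Lemma 4.** *If $\zeta_r$ is smooth and $\|\zeta_r\|_*\le b$, then $\int_s^t\big|\int F_r\,\nabla\cdot(n_r\nabla\zeta_r)\big|\,dr\lesssim1$.*

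*Proof.* By (9), the inner integral has the two expressions
$$\int Fn\,(L\zeta+\nabla v\cdot\nabla\zeta)=\int\zeta\,n\,(LF+\nabla v\cdot\nabla F).$$
On $[\max\{s,b\},t-3]$ we use the second, together with Lemma 3 and (11). The bound of Lemma 3 integrates to a logarithm of $T$. The remaining times have total length at most $b+3$. There we use the first expression, together with $|L\zeta|\le b+b^2$ and the first bound in (11). ∎

***Proof of Theorem 2.*** By Duhamel's formula, a solution of $\partial_ra=L_r^\dagger a+\sigma_r$ satisfies
$$a_t(z)=\int F_sa_s+\int_s^t\int F_r\sigma_r\,dr.$$
We apply this three times, noting that $|L_s^\dagger\rho|\le cb^2\rho$.

First, $r\mapsto\partial_s\mu_{s,r}$ has initial value $-L_s^\dagger\rho$ and no source. Second, $r\mapsto\partial_r\mu_{s,r}$ has initial value $L_s^\dagger\rho$ and source $\nabla\cdot(\mu_{s,r}\nabla\psi_r)$. Using Lemma 4 for this source, we obtain
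$$|\partial_s\mu_{s,t}|+|\partial_t\mu_{s,t}|\lesssim\mu_{s,t}\quad\text{for all }s\le t.\tag{12}$$
Third, $a_r=(s\partial_s+r\partial_r)\mu_{s,r}$ has initial value zero and source
$$L_r^\dagger\mu_{s,r}+\nabla\cdot\big(\mu_{s,r}\nabla(r\psi_r)\big).$$
Since $\|r\psi_r\|_*\le b$, Lemma 4 shows that the second term contributes $\lesssim\mu_{s,t}(z)$. The first term contributes $\mu_{s,t}(z)\int_s^t\int F L^\dagger n\,dr$. On $[s,t-1]$ we write $\int FL^\dagger n=-\int n\,\nabla F\cdot\nabla v$ and use (11). On the remaining interval, of length at most one, we use $|L^\dagger n|=|\partial_rn|\lesssim n$, which is (12). Therefore
$$|(s\partial_s+t\partial_t)\mu_{s,t}|\lesssim\mu_{s,t}.\tag{13}$$

Because $t_0\le1$, (12) and (13) give $t|\partial_t\log\mu_{t_0,t}|\lesssim1$. With Lemma 1, this settles the case $C=0$. For $C>0$, conditioning on the time of the last restart gives
$$\nu_t=\int_0^1Cu^{C-1}\,\mu_{\max\{ut,\,t_0\},\,t}\,du.$$
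The mixing weights do not depend on $t$. For each $u$, the logarithm of $\mu_{\max\{ut,t_0\},t}$ is $\lesssim1$ in absolute value, by Lemma 1. Its derivative in $t$ is $\lesssim1/t$ in absolute value, by (13) when $ut>t_0$ and by the case $C=0$ when $ut<t_0$. Both bounds pass to the mixture. ∎

## Appendix B: Proofs of Section 4

***Proof of Theorem 1.*** Consider an epoch that starts with $\Phi(\xi_{t_0})\le\Phi(0)$, as the first one does. We follow it as long as $\theta_t\in\mathcal U$.

*Step 1: constants.* On $\mathcal U$ we have $\|f_\theta\|_*\lesssim1$. During the epoch $|\dot\xi_t|\le\min\{2,1/t\}\le3/(1+t)$, so (3) gives $\|\partial_tf_{\theta_t}\|_*\lesssim1/(1+t)$. Theorem 2 therefore applies with $b=M^c$. It follows that each of
$$t\|q_t\|_\infty,\quad\|\log(\nu_t/\nu_{\theta_t})\|_\infty,\quad\|w_{t_0}\|_\infty,\quad I_{t_0},\quad k_{t_0},\quad\Phi(0)+1,\quad R$$
is $\lesssim1$, with a bound that does not depend on $C$. Choose the exponent $c$ in the theorem so that $K:=C/40$ is at least $2$ and exceeds all these bounds, and so that $\log(T/t_0)\le C/4$. In particular $t_0^2k_{t_0}<1$.

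*Step 2: energy.* Define
$$P=\frac{\alpha I}2+\alpha\lambda(G+D+B\lambda),\qquad E=P+\frac k2,\qquad S_t=\int_{t_0}^tsE_s\,ds .$$
Assumption 2 and the inequality $\sqrt{BI}\le B\lambda+I/(4\lambda)$ give
$$\lambda(G+D+B\lambda)\ge-I/4,\qquad\text{so that}\qquad P\ge\alpha I/4.\tag{14}$$
Since $\dot\lambda=-\lambda/t$, (14) implies $\alpha\dot\lambda(G+D+2B\lambda)\le\alpha I/(4t)$. Combine this with (8), (3), $q\le K/t$ and $\sqrt k\le1/t$:
$$\dot E\le-\frac{Ck}t+\frac{K\alpha I}{2t}+\frac k{2t}+\frac{\alpha I}{4t}\le-\frac{Ck}t+\frac{(2K+1)E}t .$$
Hence $\frac d{dt}(t^2E)\le-Ctk+4KtE$. With $e_0=t_0^2E_{t_0}$, we get
$$t^2E_t+C\int_{t_0}^tsk_s\,ds\le e_0+4KS_t=:\bar e_t.\tag{15}$$
The function $\bar e_t$ is nondecreasing. By Step 1 and the condition on $\alpha$,
$$e_0\le KC^{-6}+(K+1)C^{-2}+C^{-2}\le1/10 .$$

*Step 3: progress of the parameters.* Identity (7) can be written as
$$\dot\ell+\lambda\ell=k-P-\frac{\alpha I}2+\alpha\lambda(D+B\lambda).$$
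By (14),
$$-3E\le\dot\ell+\lambda\ell\le\frac32k-E+\alpha\lambda(D+B\lambda).\tag{16}$$
The left inequality and (15) give $\frac d{ds}(s^C\ell_s)\ge-3s^{C-2}\bar e_t$ for $s\le t$. Thus
$$t\ell_t\ge-t_0|\ell_{t_0}|-\frac{3\bar e_t}{C-1}.\tag{17}$$
By (6), $\frac d{dt}\Phi(\xi_t)=\langle\theta_t-\theta^\star,\dot\xi_t\rangle\le\ell_t$. Therefore
$$t(\dot\ell+\lambda\ell)=\frac d{dt}(t\ell)+(C-1)\ell\ge\frac d{dt}\big(t\ell+(C-1)\Phi(\xi)\big).$$
Multiply the right inequality of (16) by $t$, integrate, and use (15) and (17):
$$(C-1)\big(\Phi(\xi_t)-\Phi(\xi_{t_0})\big)\le-S_t+\Big(\frac3{2C}+\frac3{C-1}\Big)\bar e_t+2t_0|\ell_{t_0}|+\alpha C\Big(DT+BC\log\frac T{t_0}\Big).$$
The second term on the right is at most $5\bar e_t/C\le1/(2C)+S_t/2$. The third is at most $2KC^{-3}\le1/(4C)$. The fourth is at most $\alpha(DT+B)C^3/4\le1/(4C)$. We conclude that
$$(C-1)\big(\Phi(\xi_t)-\Phi(\xi_{t_0})\big)\le\frac1C-\frac{S_t}2.\tag{18}$$
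In particular $\Phi(\xi_t)\le\Phi(0)+1/2$. By continuity, $\theta_t$ stays in $\mathcal U$ throughout the epoch.

*Step 4: number of epochs.* Suppose that the epoch ends with a reset at time $t$. Then $\bar e_t\ge t^2k_t/2=1/2$, so $S_t\ge1/(10K)=4/C$. By (18), $\Phi$ has decreased by at least $C^{-2}$. The next epoch therefore also starts with $\Phi\le\Phi(0)$, and the argument applies to it. Since $\Phi\ge0$, there are at most $C^2\Phi(0)+1\le C^3$ epochs.

*Step 5: error bounds.* By (18), $S_t\le2CK$. Then (14) and (15) give
$$\alpha t^2I_t\le4(e_0+8CK^2)\le C^3 .$$
Let $g=\nu_t/\nu_{\theta_t}$ and $a=\int\sqrt g\,d\nu_{\theta_t}\le1$. The Poincaré inequality gives
$$\int(\sqrt g-1)^2d\nu_{\theta_t}=2(1-a)\le2(1-a^2)\le t_{\rm rel}I_t/2 .$$
We also have the elementary inequality $x\log x-x+1\le c\,(1+\log_+x)(\sqrt x-1)^2$, and $\log g\lesssim1$. Increasing the exponent in the theorem if necessary, we get $D_{\rm KL}(\nu_t\|\nu_{\theta_t})\le Ct_{\rm rel}I_t$. Finally, (4) and (6) give
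$$D_{\rm KL}(\nu^\star\|\nu_{\theta_t})+D_{\rm KL}(\nu_t\|\nu^\star)=D_{\rm KL}(\nu_t\|\nu_{\theta_t})-\frac{\langle\theta_t-\theta^\star,\dot\xi_t\rangle}\alpha\le\frac{C^4t_{\rm rel}}{\alpha t^2}+\frac R{\alpha t}.$$
Since $R\le C$, the proof is complete. ∎

***Proof of Corollary 1.*** By (1) and (4),
$$\int w_{\nu,\theta}\,d\nu_p=D_{\rm KL}(\nu_p\|\nu^\star)-D_{\rm KL}(\nu_p\|\nu).$$
So Assumption 2 holds with $D=D_{\rm KL}(\nu_p\|\nu^\star)$ and $B=0$. Apply Theorem 1 with $\alpha=\min\{1,(C^4DT)^{-1}\}$. ∎

***Proof of Corollary 2.*** Write $\mathcal E(g)=\int|\nabla g|^2d\tau_{\mathcal X}$ and $\mathsf P=P_{t_{\rm loc}}$, and let $\|\cdot\|$ be the norm of $L^2(\tau_{\mathcal X})$. Let $(e_j)_{j\ge1}$ be the nonconstant orthonormal eigenfunctions of the generator, with eigenvalues $-\gamma_j$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the constants and the features. It is the identity minus a finite-rank operator with smooth range, and (5) reads $\|\Pi g\|^2\le t_{\rm loc}\mathcal E(g)$. Define
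$$Z^2=\sum_{j\ge1}\frac{e^{-2\gamma_jt_{\rm loc}}}{\gamma_j}\Big(\int\Pi e_j\,d(\nu_n-\nu_p)\Big)^2 .$$
Since $\|\Pi e_j\|^2\le t_{\rm loc}\gamma_j$, we have $\mathbb EZ^2\le\Gamma t_{\rm loc}N_{\rm mod}/n$. By Markov's inequality, $Z^2\le\Gamma t_{\rm loc}$ with probability at least $1-\delta$. We work on this event.

Let $g$ be smooth with $\mathcal E(g)\le1$. By the spectral theorem and (5), both $\|\mathsf Pg-g\|^2$ and $\|\Pi\mathsf Pg\|^2$ are at most $t_{\rm loc}$. By (1),
$$\int g\,d(\rho-\nu^\star)=\int\Pi\mathsf Pg\,d(\nu_n-\nu_p)+\int\Pi\mathsf Pg\,d(\nu_p-\nu^\star)+\int(\mathsf Pg-g)\,d\nu^\star .$$
Expanding $g$ in the $e_j$ shows that the first term is at most $Z$. For the others, use $\nu_p\le\Gamma\tau_{\mathcal X}$ and $\nu^\star\le e^{2|\theta^\star|}\tau_{\mathcal X}$. This gives
$$\int g\,d(\rho-\nu^\star)\le4e^{|\theta^\star|}\sqrt{\Gamma t_{\rm loc}\,\mathcal E(g)}.\tag{19}$$
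By approximation, (19) extends to Lipschitz $g$.

Write $w_{\nu,\theta}=\log(\nu/\nu^\star)+U$, where $|U|\le2R$ and $\int U\,d\nu^\star=0$. Take $g=\max\{w_{\nu,\theta},-2R-1\}$. Then
$$g-U\le\max\{\log(\nu/\nu^\star),-1\}\le\nu/\nu^\star-1,$$
so $\int g\,d\nu^\star\le0$. On the set where $w_{\nu,\theta}>-2R-1$ we have $\nu^\star\le e^{4R+1}\nu$. Hence $\mathcal E(g)\le e^{2|\theta^\star|+4R+1}I(\nu\|\nu_\theta)$. Since $\int w_{\nu,\theta}\,d\rho\le\int g\,d(\rho-\nu^\star)$, (19) gives Assumption 2 with the stated constants. Apply Theorem 1 with $\alpha=(C^4B)^{-1}$. ∎

**Regularity of $\rho=\nu_nP_{t_{\rm loc}}$.** Let $L=\Delta-\nabla V\cdot\nabla$ and $g_t=e^V(\nu_nP_t)$, so that $\partial_tg=Lg$. By the proof of Lemma 1, $|\log g_t|\le M^c$ for $t\ge1$. Hamilton's estimate (Hamilton, 1993; Li, 2016) states that if $\mathrm{Ric}+\nabla^2V\succeq-M$ and $0<g\le A$ solves this equation on $[t-1,t]$, then
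$$|\nabla\log g_t|^2\le(1+2M)\log(A/g_t).$$
By reversibility, for $t\ge3$ the function $g_t$ is a positive mixture of backward kernels with time lag $3$. Lemma 3, applied with a constant potential, then gives $|Lg_t|\le M^cg_t$. Since $\Delta\log g=Lg/g-|\nabla\log g|^2+\nabla V\cdot\nabla\log g$, we obtain $\|\log\rho\|_*\le M^c$.

**Constants in the example.** The bounds on $t_{\rm rel}$ follow as in Appendix C. On each half-circle between the barrier tops, the density decreases away from the midpoint $x_0$. Bounding $|g(x)-g(x_0)|^2$ by the Cauchy–Schwarz inequality gives a local Poincaré constant of at most $\pi^2/8$. So $g$ is within squared distance $O(\mathcal E(g))$ of a function $a+v\operatorname{sign}(\cos x)$ with $v^2\le\mathrm{Var}(g)\le e^{2\beta}\mathcal E(g)$. The set where $\varphi\ne\operatorname{sign}(\cos x)$ has mass $O(e^{-2\beta})$, and hence $t_{\rm loc}=O(1)$. Finally, $-L$ is unitarily equivalent to $-\partial_x^2+(V')^2/4-V''/2\succeq-\partial_x^2-2\beta$. Thus $\gamma_j\ge j^2/4-2\beta$, and $N_{\rm mod}=O(\sqrt\beta)$.

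## Appendix C: Proofs of Section 6

We take an eigenfunction of the generator as the feature. This choice yields an exact entropy identity, as it does for the self-repelling diffusions of Benaïm and Gauthier (2017).

***Proof of Theorem 3.*** *The model.* Let $p(x)=e^{\beta\cos2x}$. Let $\varphi$ be the principal Dirichlet eigenfunction on $(-\pi/2,\pi/2)$, normalized by
$$(p\varphi')'=-\gamma p\varphi,\qquad\varphi(0)=1 .$$
It is even and positive. Setting $\varphi(x+\pi)=-\varphi(x)$ extends it to a smooth eigenfunction on the circle, with $\int\varphi\,d\nu^\star=0$. The Rayleigh quotient of $\min\{1,\sqrt\beta(\pi/2-|x|)\}$ gives $\gamma\le c\beta e^{-2\beta}$.

On $[0,\pi/2]$ we have $-\varphi'(x)=\gamma p(x)^{-1}\int_0^xp\varphi$. Hence $|\varphi|\le1$ and $|\varphi'|\le c\beta$, and the equation gives $|\varphi''|\le c\beta^2$. On $[0,\pi/4]$ we have $|\varphi'|\le\gamma e^\beta=o(1)$. It follows that $\sigma^2:=\int\varphi^2d\nu^\star\ge1/2$ for large $\beta$.

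Take $V=-\log p+\varphi$, so that $\theta^\star=-1$, and set $t_*=1/\gamma$. Testing the Poincaré inequality on $\varphi$ gives $t_*\le t_{\rm rel}$. Comparison with the uniform measure gives $t_{\rm rel}\le e^{2\beta+2\sqrt3}$.

Write $u_t=\theta_t+1$ and $m_t=\int\varphi\,d\nu_t$, so that $u_0=1$ and $\dot u=\alpha m$. By symmetry,
$$D_{\rm KL}(\nu^\star\|\nu_\theta)=\log\int\cosh(u\varphi)\,d\nu^\star\ge\log(1+u^2/4).$$
So the model is inaccurate whenever $|u|\ge1/2$.

*Parts (i) and (ii).* Let $H_t=D_{\rm KL}(\nu_t\|\nu^\star)$. Since $\varphi$ is an eigenfunction,
$$\dot H=-I(\nu\|\nu^\star)-\gamma um-\lambda\big(H+D_{\rm KL}(\nu^\star\|\nu)\big).\tag{20}$$
Pinsker's inequality gives $|m|\le z:=\sqrt{2H}$. We have $z_0=0$, and a reset sets $z$ to zero. Differentiate $\sqrt{2H+\delta}$, integrate, and let $\delta\to0$. As long as $|u-1|\le1/2$, this gives
$$z_t+\frac12\int_0^t\lambda_sz_s\,ds\le\frac32\gamma t .$$
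Let $t$ be the first time at which $|u_t-1|=1/2$. Then $1/2\le\int_0^t\alpha_sz_s\,ds$. The integral is at most $\frac32\gamma t\int_0^t\alpha_s\,ds$, which proves (i). If $\lambda\ge\alpha$, it is at most $3\gamma t$, which proves (ii).

*Part (iii).* By (20), $H+\gamma u^2/(2\alpha)$ is nonincreasing, so $|u|\le1$. In what follows, norms and integrals are taken under $\nu^\star$, and primes denote derivatives in $x$. Let $\eta=\nu/\nu^\star-1$, and write $\eta=(m/\sigma^2)\varphi+\eta_\perp$ with $\eta_\perp\perp\varphi$. Then also $\eta_\perp'\perp\varphi'$. For smooth $g$,
$$\int g\,\partial_t\eta=-\int g'\eta'-\gamma u\int g\varphi-u\int\eta\,\varphi'g',\qquad\int g\,g'\varphi'=\frac\gamma2\int\varphi g^2 .$$
Let $W=\|\eta\|^2/2+\gamma u^2/(2\alpha)$, so that $W_0=\gamma/(2\alpha)$. Taking $g=\eta$ gives
$$\dot W=-\|\eta_\perp'\|^2-\frac{\gamma m^2}{\sigma^2}-\frac{\gamma u}2\int\varphi\eta^2.\tag{21}$$
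In particular $\dot W\le\gamma W$, so $\|\eta\|^2\le4W_0$ for $t\le t_*/20$. Taking $g=\eta_\perp$, and using $\|\varphi'\|^2=\gamma\sigma^2$, gives
$$\frac d{dt}\|\eta_\perp\|^2\le-2\|\eta_\perp'\|^2+\frac{2\sqrt\gamma\,|m|}\sigma\|\eta_\perp'\|+\gamma\|\eta_\perp\|^2\le-\|\eta_\perp'\|^2+\gamma\|\eta\|^2 .$$
Hence $\|\eta_\perp\|^2+\int_0^t\|\eta_\perp'\|^2ds\le4\gamma tW_0$. The last two terms of (21) sum to at least $-6\gamma W_0$. For $t\le t_*/20$ we conclude that
$$\frac{m^2}{2\sigma^2}+\frac{\gamma u^2}{2\alpha}=W-\frac{\|\eta_\perp\|^2}2\ge(1-10\gamma t)W_0\ge\frac\gamma{4\alpha}.$$
Therefore $|\dot u|=\alpha|m|\ge\sqrt{\alpha\gamma/8}$ whenever $|u|\le1/2$. So every subinterval of $[0,t_*/20]$ on which $|u|<1/2$ has length at most $\sqrt{8/(\alpha\gamma)}$.

If $\alpha>12800\gamma$, this length is less than $t_*/40$, and the model is inaccurate at some time in $[t_*/40,t_*/20]$. If $\alpha\le12800\gamma$, then $t=t_*/200$ satisfies $\alpha t^2<t_*/3$, and part (i) applies. ∎
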